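# Guarded PAC–Bayes Certificates for Nonlinear Systems with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to certify, from observed trajectories, the expected finite-horizon quadratic cost of a controller learned for an unknown nonlinear system. Luo, Pu, Manton, and Zhu proved a PAC–Bayes bound with slack of order $\sqrt{B_c/n}$. Their constant $B_c$ can be exponential or doubly exponential in the horizon $T$, even when the actual closed loop is stable. We prove a computable bound whose $n^{-1/2}$ term contains only the actual variance of the cost. The growth constants enter through a remainder given by an optimal stopping problem, and we show, system by system, that this remainder is unavoidable whenever it dominates. A guard that switches the input off on rare trajectories replaces closed-loop growth by open-loop growth and removes all growth conditions on the controllers. The guard is tuned after the data are collected and needs no additional rollouts. For the mobile robot of Luo et al., the number of rollouts needed falls from exponential in $T$ to $O(T^2\ln\ln T)$, and every learner with the same prior knowledge needs $\Omega(T^2)$.

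## I. Introduction

A controller selected from finitely many rollouts should come with an upper bound on its expected cost on new systems. PAC–Bayes theory [5], [6] provides such certificates for randomized decision rules. Its applications to robotics [7] and to stochastic nonlinear control [8] use bounded or transformed costs. The original quadratic cost is harder to certify, because trajectories too rare to be observed can dominate its mean.

For linear systems, quadratic costs are treated in [2]–[4]. Herceg [4] uses a model of the plant and Gaussian disturbances. The bounds of [2], [3] allow unknown dynamics and infinite controller classes, and the constant in [3] contains powers of a worst-case closed-loop gain. The work closest to ours is that of Luo, Pu, Manton, and Zhu [1], which covers nonlinear systems of polynomial growth. It bounds the second moment of the cost by a constant $B_c$ and applies a second-moment PAC–Bayes inequality, as in [9]. Its authors note that the result is conservative for their robot, and they leave tighter bounds and infinite classes open.

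General inequalities do not remove this difficulty. Bounds for heavy-tailed losses [9], [10] need a known moment, and empirical Bernstein and betting bounds [11], [12] need a known range. Budde et al. [13] reduce unbounded rewards of Markov chains to the bounded case through a priori structural information. We show that no certificate for the unmodified controllers of the robot in [1] can avoid exponential growth if it relies on the growth constants alone.

We therefore attach a stopping rule to each rollout. The rule can serve purely as an accounting device, or it can actually switch the input off. Several ingredients are known:

- Switching to a fallback controller is the idea of the Simplex architecture [14]. Lu and Mo [15] analyzed its quadratic cost for linear systems.
- Stopping a process through its predictable compensator is a classical martingale device [16].
- Our concentration step is a betting argument [12]. Its geometric-mean form appears in relative-entropy robust optimization [17].
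- Our lower bounds build on the rare-event argument of Bahadur and Savage [18].

### A. Contributions

- We prove a PAC–Bayes bound for finite or infinite controller classes in which an empirical variance replaces $B_c$ (Theorem 1). Its slack is at most a central-limit term plus a remainder that we call the exposure term (Theorem 2).
- We show that the exposure term is necessary at every system where it dominates (Theorem 3). The constants do not depend on the horizon, the dimensions, or the growth exponents.
- For linear state growth, we determine the horizon dependence of the remainder up to logarithmic factors (Theorems 4 and 5). Guarded controllers can admit polynomial certificates where unguarded ones admit only exponential or doubly exponential ones.

### B. Notation

Vector norms are Euclidean and matrix norms are spectral. We write $z_+=\max\{z,0\}$, $a\wedge b=\min\{a,b\}$, and $\mathbb E[X;\mathcal B]=\mathbb E[X\mathbf 1_{\mathcal B}]$. The standard deviation is $\operatorname{sd}$, and $\mathrm{KL}$ is the Kullback–Leibler divergence. All maps are assumed jointly measurable.

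## II. Problem Formulation

### A. Nonlinear Systems with Unknown Parameters

As in [1], the state evolves according to
$$x_{t+1}=f(x_t,u_t,w_t;\theta),\qquad t=0,\dots,T-1.\tag{1}$$
The pair $(\theta,x_0)$ is drawn once per trajectory. The disturbances $w_t$ are i.i.d. and independent of $(\theta,x_0)$. We use this independence, whereas the moment argument of [1] does not need it. The function $f$ and all these laws are unknown, and only states and inputs are observed.

A *controller* is a causal map $u_t=\pi_t(x_0,\dots,x_t)$. It is a *state feedback* if $u_t$ depends only on $x_t$. The class $\Pi$ of candidate controllers may be infinite.

### B. Assumptions

**Assumption 1 (System growth).** For known $a_0,\dots,a_3\ge0$ and $p_x,p_u,p_w>0$,
$$\|f(x,u,w;\theta)\|\le g(x,u)+a_3\|w\|^{p_w},\qquad g(x,u):=a_0+a_1\|x\|^{p_x}+a_2\|u\|^{p_u}.$$

**Assumption 2 (Tail envelopes).** There are nonnegative random variables $\xi,\omega$ with known laws such that, for all $z$,
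$$\mathbb P(\|x_0\|>z)\le\mathbb P(\xi>z),\qquad \mathbb P(a_3\|w_t\|^{p_w}>z)\le\mathbb P(\omega>z).$$

Our upper bounds hold in a more general model. Let $\zeta$ be a hidden variable that has $\xi$ as a component. Let $\omega_0,\dots,\omega_{T-1}$ be i.i.d. copies of $\omega$, independent of $\zeta$. A *causal plant* is a rule
$$x_t=F_t(\zeta,\omega_0,\dots,\omega_{t-1},u_0,\dots,u_{t-1})$$
such that, for every input sequence,
$$\|x_t\|\le\rho_t,\qquad\text{where}\quad \rho_0:=\xi,\quad \rho_{t+1}:=g(x_t,u_t)+\omega_t.\tag{2}$$

Every system (1) satisfying Assumptions 1 and 2 is a causal plant. Indeed, stochastic domination gives couplings with $\|x_0\|\le\xi$ and $a_3\|w_t\|^{p_w}\le\omega_t$. Write each $w_t$ as a function of $\omega_t$ and an independent uniform variable. Then collect these uniform variables, together with $\theta,x_0,\xi$, in $\zeta$.

We fix one such representation and call a draw of $(\zeta,\omega_0,\dots,\omega_{T-1})$ a *scenario*. Let $\mathcal G_t$ be generated by $\zeta,\omega_0,\dots,\omega_{t-1}$. Any independent randomization, of the controller or of a stopping time, is included in $\mathcal G_0$.

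### C. Quadratic Cost and Learning Objective

Let $Q\succeq0$, $R\succ0$, and $\ell(x,u)=x^\top Qx+u^\top Ru$. Define
$$A_t:=\sum_{k<t}\ell(x_k,u_k),\qquad Z:=A_T+x_T^\top Qx_T,\qquad C(\pi):=\mathbb EZ.$$
For a distribution $\mathcal P$ on $\Pi$, the Gibbs expected cost is $\bar C(\mathcal P)=\mathbb E_{\pi\sim\mathcal P}C(\pi)$. We write $\operatorname{Var}_{\mathcal P}Z$ for the variance of $Z$ when $\pi\sim\mathcal P$.

We treat two modes together. Each is specified by a set $\Phi$ of feedbacks that may act after a rollout is stopped.

- **Passive mode.** The class $\Pi$ consists of state feedbacks, they are deployed unchanged, and $\Phi=\Pi$. This is the setting of [1].
- **Active mode.** The class $\Pi$ is arbitrary, the input may be switched off, and $\Phi=\{0\}$.

The worst-case cost-to-go from the ball of radius $r$ is defined by $V_T(r)=\|Q\|r^2$ and
$$V_t(r)=\sup_{\varphi\in\Phi,\ \|x\|\le r}\Big\{\ell(x,\varphi_t(x))+\mathbb E\,V_{t+1}\big(g(x,\varphi_t(x))+\omega\big)\Big\}.\tag{3}$$
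These are known nondecreasing functions of one variable.

**Assumption 3 (Integrability).** Each $V_t$ is finite, and $v:=\mathbb EV_0(\xi)<\infty$.

If $v=0$, every feedback in $\Phi$ has zero cost, so we take $v>0$. There are two objectives.

- **Objective 1 (guarantees):** obtain a computable upper bound on the expected cost, and determine how far any such bound can be improved (Section III).
- **Objective 2 (learning):** minimize this bound over posteriors (Section IV).

## III. PAC–Bayes Performance Guarantee

### A. Data-Generating Process

For each $\pi\in\Pi$ we observe $n$ i.i.d. trajectories of the unmodified controller. The data of different controllers may be dependent. We write $\widehat{\mathbb E}_{\mathcal P}$ and $\widehat{\operatorname{Var}}_{\mathcal P}$ for the mean and variance obtained by drawing $\pi\sim\mathcal P$ and then one of its $n$ trajectories uniformly.

Fix a prior $\mathcal P_0$, a finite parameter set $\Lambda$, and $\delta\in(0,1)$ independently of the data. Put
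$$\kappa(\mathcal P):=\frac{\mathrm{KL}(\mathcal P\Vert\mathcal P_0)+\ln(|\Lambda|/\delta)}{n}.$$

For comparison we recall [1, Theorem 1]. Besides Assumption 1, it requires:

- a finite class with $\|\pi_t(x)\|\le\gamma(\|x\|)$, where $\gamma(r)=a_4+a_5r^{p_\pi}$;
- disturbances in $\mathbb R^{n_w}$ with $\sigma_w$-sub-Gaussian coordinates;
- $\mathbb E(1+\|x_0\|)^h\le M_0$, where $h=4bd^T$, $b=\max\{1,p_\pi\}$, and $d=\max\{1,p_x,p_up_\pi\}$.

After its parameter $\lambda$ is replaced by $n/\lambda$, the theorem states that, with probability at least $1-\delta$, for all $\mathcal P$ and $\lambda\in\Lambda$,
$$\bar C(\mathcal P)\le\widehat{\mathbb E}_{\mathcal P}Z+\frac{B_c}{2\lambda}+\lambda\kappa(\mathcal P).\tag{4}$$
The constant $B_c$ is recalled in Appendix E. The slack in (4) is always at least $\sqrt{2\kappa(\mathcal P)B_c}$.

### B. PAC–Bayes Bound with a Guard

Fix a level $\tau>0$. Along a trajectory of $\pi$, define
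$$\beta_0:=\mathbb E\,(V_0(\xi)-\tau)_+,\qquad \beta_{t+1}:=\mathbb E_\omega\Big(A_{t+1}+V_{t+1}\big(g(x_t,u_t)+\omega\big)-\tau\Big)_+,\tag{5}$$
where $\mathbb E_\omega$ integrates over $\omega$ only. Thus $\beta_{t+1}$ measures how far the proposed input could push the worst-case total cost above $\tau$. It can be computed before $u_t$ is applied.

The *guard* stops at
$$\nu:=\min\{0\le t<T:\ \beta_1+\dots+\beta_{t+1}>\tau\},$$
with $\nu=T$ if there is no such $t$. In the active mode, the deployed controller $\pi^\tau$ follows $\pi$ for $t<\nu$ and applies zero input for $t\ge\nu$. In the passive mode, $\pi^\tau=\pi$.

Let $M_t=A_t+V_t(\|x_t\|)$ for $t<T$, and let $M_T=Z$. The *surrogate cost* is
$$Y:=(M_\nu\wedge\tau)+\sum_{t=1}^{\nu}\beta_t\ \in[0,2\tau].\tag{6}$$
For every $\tau$, it is a known function of a trajectory of the unmodified controller.

**Theorem 1 (Guarded PAC–Bayes bound).** Consider a causal plant under Assumption 3, in either mode. Let $\Lambda\subset(0,\infty)^2$. For $(\tau,\lambda)\in\Lambda$, put $s=2\tau+\lambda$ and
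$$U_{\tau,\lambda}(\mathcal P):=\beta_0+s-\exp\Big(\widehat{\mathbb E}_{\mathcal P}\ln(s-Y)-\kappa(\mathcal P)\Big).$$
With probability at least $1-\delta$, simultaneously for all $(\tau,\lambda)\in\Lambda$ and all $\mathcal P$ with $\kappa(\mathcal P)<\infty$,
$$\mathbb E_{\pi\sim\mathcal P}C(\pi^\tau)\le U_{\tau,\lambda}(\mathcal P)\le\beta_0+\widehat{\mathbb E}_{\mathcal P}Y+\frac{\widehat{\operatorname{Var}}_{\mathcal P}Y}{2\lambda}+(\lambda+2\tau)\kappa(\mathcal P).\tag{7}$$
In the passive mode, the left side is $\bar C(\mathcal P)$.

*Proof sketch.* The expected cost after time $\nu$ is at most $V_\nu(\|x_\nu\|)$. The terms $\beta_t$ pay, in expectation, for clipping $M_\nu$ at $\tau$. Hence $C(\pi^\tau)\le\beta_0+\mathbb EY$, and a change of measure applies to the products $\prod_i(s-Y_i)$. Appendix A gives the complete proof. ∎

To measure the size of this certificate, let $H_t:=A_t+V_t(\rho_t)$ along the actual, unguarded closed loop with $\pi\sim\mathcal P$. For $\kappa\in(0,1]$, define the *exposure*
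$$\mathcal E_\kappa(\mathcal P):=\frac1\kappa\sup\Big\{\mathbb E[H_\sigma;\sigma\le T]:\ \mathbb P(\sigma\le T)\le\kappa\Big\}.\tag{8}$$
The supremum is over randomized $(\mathcal G_t)$-stopping times with values in $\{0,\dots,T,\infty\}$. It describes a plant that turns hostile on a fraction $\kappa$ of the trajectories, at the most damaging moment.

Stopping at time $0$ on an independent event shows that $\mathcal E_\kappa\ge v$. Independent thinning of $\sigma$ shows that $\mathcal E_\kappa$ is nonincreasing in $\kappa$. The learner never needs to know the exposure.

**Theorem 2 (Size of the certificate).** In the setting of Theorem 1, let $J=\lceil\log_2n\rceil+1$ and
$$\Lambda=\{(2^jv,\ 2^{j+k}v):\ 0\le j,k\le J\}.\tag{9}$$
Let $\mathcal P$ be any data-independent distribution with $\kappa:=\kappa(\mathcal P)\le1$. With probability at least $1-\delta$,
$$\min_{(\tau,\lambda)\in\Lambda}U_{\tau,\lambda}(\mathcal P)\le\bar C(\mathcal P)+3\sqrt{\kappa\operatorname{Var}_{\mathcal P}Z}+24\,\kappa\,\mathcal E_\kappa(\mathcal P).\tag{10}$$
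Moreover, $\mathbb P(\nu<T)\le\kappa$ for every $\tau\ge\mathcal E_\kappa(\mathcal P)$.

*Proof sketch.* If $\tau\ge\mathcal E_\kappa$, the process $H_t$ exceeds $\tau$ with probability at most $\kappa$. The terms $\beta_t$ accumulated up to its first passage have mean at most $\kappa\tau$. Hence $Y$ is close to $Z\wedge\tau$ in $L^1$ and $L^2$. See Appendix B. ∎

The right side of (10) involves the cost and variance of the original controllers. It therefore already accounts for any loss caused by switching off.

**Proposition 1 (Comparison with [1]).** Let system (1) satisfy the hypotheses of (4), with $\Pi$ possibly infinite. Then Assumptions 2 and 3 hold in both modes, with explicit envelopes, and
$$\operatorname{Var}_{\mathcal P}Z\le B_c,\qquad \kappa\,\mathcal E_\kappa(\mathcal P)\le2\sqrt{\kappa B_c}.$$

The proof is in Appendix E. Thus (10) recovers the order of (4) in the worst case. The smaller of the two certificates may also be reported if each is computed with $\delta/2$.

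### C. A Lower Bound at Every Plant

In the lower bounds, the learner receives $n$ independent scenarios. It may replay each of them under any number of adaptively chosen inputs, observing only the states. This covers common random realizations across controllers. For independent rollouts, $n$ is their total number.

**Theorem 3 (The exposure term is necessary).** Let Assumption 3 hold. Let $\pi$ be any controller in the active mode, or let $\Pi=\{\pi\}$ in the passive mode. Suppose a statistic $U$ satisfies $\mathbb P(C(\pi)\le U)\ge1-\delta$ on every causal plant. Then, on every causal plant with $\mathbb EZ^2<\infty$ and for every $\kappa\in(0,1)$,
$$\mathbb P\Big(U\ge(1-\kappa)C(\pi)+\kappa\,\mathcal E_\kappa(\pi)-\sqrt{\kappa\operatorname{Var}Z}\Big)\ge(1-\kappa)^n-\delta.\tag{11}$$

*Proof sketch.* Modify the plant so that it realizes (3) from time $\sigma$ on. With probability at least $(1-\kappa)^n$, no scenario reveals the change. See Appendix C. ∎

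**Remark 1 (Optimality).** Let $\delta\le1/9$ and $\kappa_0=1-(3\delta)^{1/n}$. At $\kappa=\kappa_0$, the probability in (11) is at least $2\delta$, so (11) bounds the $(1-\delta)$-quantile of $U$ from below. Compare this with (10) for the point mass at $\pi$, where $\kappa\ge\kappa_0$.

- If $\kappa_0\mathcal E_{\kappa_0}\ge2\big(\kappa_0C(\pi)+\sqrt{\kappa_0\operatorname{Var}Z}\big)$, that quantile exceeds $C(\pi)$ by at least $\kappa_0\mathcal E_{\kappa_0}/2$. The slack in (10) is at most $51\kappa/\kappa_0$ times this amount.
- Otherwise, the slack in (10) is at most $51(\kappa/\kappa_0)\big(\kappa_0C(\pi)+\sqrt{\kappa_0\operatorname{Var}Z}\big)$. This expression contains no growth constant.

The ratio $\kappa/\kappa_0$ is at most a universal multiple of $1+(\mathrm{KL}+\ln|\Lambda|)/\ln(1/\delta)$, and $\ln|\Lambda|=O(\ln\ln n)$. We do not claim that the variance term or the KL term is optimal at every plant.

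### D. Dependence on the Horizon

For $\alpha\ge0$, define
$$N_T(\alpha):=\sum_{t=1}^T\Big(\sum_{k=0}^{t-1}\alpha^k\Big)^2\asymp\begin{cases}T,&\alpha<1,\\ T^3,&\alpha=1,\\ \alpha^{2T},&\alpha>1.\end{cases}$$

Call $\mathcal P$ *regular* if $\xi$, $\omega$, and the actual closed-loop norms $\|x_t\|,\|u_t\|$ have $L^q$ norms at most $c_0q^\eta$ for all $q\ge1$ and all $t$. Here $c_0$ and $\eta\ge0$ are independent of $T$. A contracting loop with bounded initial state, linearly bounded feedback, and Gaussian noise is an example. Regularity is not needed for validity, and the learner need not know whether it holds.

**Theorem 4 (Explicit rate).** Let $p_x=1$. In the active mode, put $\alpha=a_1$. In the passive mode, suppose that $p_u=1$ and $\|\pi_t(x)\|\le a_4+a_5\|x\|$ on $\Pi$, and put $\alpha=a_1+a_2a_5$. If $\mathcal P$ is regular, the slack in (10) is at most
$$3\sqrt{\kappa\operatorname{Var}_{\mathcal P}Z}+c\,\kappa\Big[N_T(\alpha)+(T+\alpha^{2T})\ln^{\eta'}(3T/\kappa)\Big],\tag{12}$$
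and $\operatorname{Var}_{\mathcal P}Z\le cT^2$. Here $\eta'=2\eta\max\{1,p_u\}$, and $c$ does not depend on $T$ or $\kappa$.

Since $T+\alpha^{2T}\le(1+\alpha^2)N_T(\alpha)$, the remainder is $\kappa N_T(\alpha)$ up to a logarithmic factor. In the passive mode, the worst-case growth is thus multiplied by $\kappa$ in place of the factor $\sqrt\kappa$ in (4). In the active mode, the input channel also disappears from the growth rate.

Theorem 3 uses history-dependent plants as alternatives. The next result stays within model (1) and allows the controller to depend on the data. Let $Q\ne0$, let $\mathbf e$ be a unit eigenvector of $Q$ for the eigenvalue $\|Q\|$, and put $m=a_0+a_3\mathbb E\|w_0\|^{p_w}$.

**Theorem 5 (Lower bounds for all learners).** Fix a system (1) satisfying Assumption 1. Suppose a learner outputs a distribution $\widehat{\mathcal P}$ over controllers and a number $U$. Suppose also that $\mathbb P(\bar C(\widehat{\mathcal P})\le U)\ge1-\delta$ on all systems (1) with the same growth constants and the same laws of $x_0$ and $w_t$. Put $\varepsilon=1-\delta^{1/(2n)}$. On the fixed system, with probability at least $1-\sqrt\delta$,
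$$U\ge(1-\varepsilon)\bar C(\widehat{\mathcal P})+\varepsilon W,$$
where $W$ may be chosen as follows.

1. If $p_x=1$, then $W=\|Q\|m^2N_T(a_1)$, whatever controllers are output.
2. If $p_x=p_u=1$ and the outputs are state feedbacks with $\|\pi_t(r\mathbf e)\|\ge kr$ for $r\ge0$, where $k\ge 0$, then $W=\|Q\|m^2N_T(a_1+a_2k)$.
3. If $a_3\|w_0\|^{p_w}$ is unbounded and the outputs are state feedbacks with $a_2\|\pi_t(r\mathbf e)\|^{p_u}\ge kr^p$ for $r\ge0$, where $k>0$ and $p>1$, then $W=c\,4^{p^{T-1}}$ with $c>0$ independent of $T$.

Theorems 4 and 5 are proved in Appendix D. For $n\ge\ln(1/\delta)$ we have $\varepsilon\asymp\ln(1/\delta)/n$. When $m>0$, part 1 therefore matches the dependence on $T$ and $n$ of the active remainder in (12), up to logarithmic factors. Part 2 does the same for the passive remainder when $k=a_5$. Part 3 shows that superlinear feedback forces doubly exponential certificates without a guard. The active bound stays polynomial for regular $\mathcal P$ whenever $p_x=1$ and $a_1\le1$.

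## IV. PAC–Bayes Controller Learning Algorithm

### A. Posterior and Guard Selection

Let $Y_i(\pi)$ be the surrogate cost of the $i$th trajectory of $\pi$. By the Gibbs variational formula [6], $U_{\tau,\lambda}$ is minimized by
$$\mathcal P_{\tau,\lambda}(d\pi)\propto\prod_{i=1}^n\big(s-Y_i(\pi)\big)\,\mathcal P_0(d\pi).\tag{13}$$
The minimum equals
$$\beta_0+s-\Big(\frac{\delta}{|\Lambda|}\int\prod_{i=1}^n\big(s-Y_i(\pi)\big)\,\mathcal P_0(d\pi)\Big)^{1/n}.\tag{14}$$

**Algorithm 1 (Guarded PAC–Bayes learning).**

1. Compute $V_t$, $v$, and the grid (9).
2. Record $n$ trajectories of each unmodified controller.
3. For each $(\tau,\lambda)\in\Lambda$, evaluate (6) and (14).
4. Select the pair $(\tau^\star,\lambda^\star)$ with the smallest value $U^\star$ of (14).
5. Draw $\pi\sim\mathcal P_{\tau^\star,\lambda^\star}$, deploy $\pi^{\tau^\star}$, and report $U^\star$.

Fix any comparator $\mathcal P$ as in Theorem 2. With probability at least $1-2\delta$, the deployed expected cost is at most $U^\star$, and $U^\star$ is at most the right side of (10).

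Each $\beta_t$ is a one-dimensional integral. In the active mode with $p_x=1$, each $V_t$ is a quadratic polynomial. The proofs of Theorems 1 and 2 also remain valid if the $V_t$ are replaced by nondecreasing upper bounds that satisfy Assumption 3.

### B. Neural-Network Controllers

In the active mode, (3) does not depend on $\Pi$. The bound therefore covers feedforward and recurrent networks with unrestricted weights, for example under a Gaussian prior. Evaluating (14) for an infinite class requires the ability to replay scenarios, as in a simulator. A finite library needs exactly the rollouts used in [1].

## V. Example: The Omnidirectional Robot

The following comparison is analytical, and we report no simulations. The robot of [1, Section V] has position $p_t\in\mathbb R^2$, heading $\vartheta_t$, and dynamics
$$p_{t+1}=p_t+\theta_p\operatorname{Rot}(\vartheta_t)u_t^p+w_t^p,\qquad \vartheta_{t+1}=\vartheta_t+\theta_\vartheta u_t^\vartheta+w_t^\vartheta.$$
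Here $\operatorname{Rot}$ is planar rotation, $\theta\in[0.55,1.55]^2$, $w_t\sim\mathcal N(0,0.09I_3)$, $x_0$ is deterministic, and $Q=\operatorname{diag}(10,10,1)$. All growth exponents equal one, and $(a_0,a_1,a_2,a_3)=(0,1,1.55,1)$. We take $\xi=\|x_0\|$ and the envelope $\omega$ of Appendix E.

The library consists of the 100 controllers
$$u_t^p=-c_pk_{p,t}\operatorname{Rot}(\vartheta_t)^\top p_t,\qquad u_t^\vartheta=-c_\vartheta k_{\vartheta,t}\vartheta_t,$$
with $c_p,c_\vartheta\in\{0.5+0.875j/9:0\le j\le9\}$. The nominal Riccati gains satisfy $k_{p,t}\in[0.98,0.981]$ and $k_{\vartheta,t}\in[0.83,0.86]$. Three facts follow.

- We have $3.08\le a_1+a_2a_5\le3.091$, and hence $B_c\ge89^T$.
- Part 2 of Theorem 5 applies with $\mathbf e=(1,0,0)^\top$ and $k=0.49$, and $(a_1+a_2k)^2>3$.
- The controller $\pi^\circ$ with $j=5$ in both factors gives $\|x_{t+1}\|\le0.55\|x_t\|+\|w_t\|$ for every $\theta$. It is regular, and $C(\pi^\circ)=O(T)$.

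Fix $\epsilon_0>0$ and $\delta\le1/4$. The table gives the sample size $n$ for a certificate that is at most $C(\pi^\circ)+\epsilon_0T$ with probability $1-\delta$.

| Certificate | Sample size |
|---|---|
| Bound (4) of [1] | $\Omega(89^T/T^2)$ |
| Algorithm 1, passive mode | $O(9.6^T)$ |
| Any certificate for the unmodified library | $\Omega(3^T/T)$ |
| Algorithm 1, active mode | $O(T^2\ln\ln T)$ |
| Any learner, any controller | $\Omega(T^2)$ |

The upper bounds follow from (12) with $\kappa=O((\ln\ln n)/n)$. The third and fifth rows follow from $U\ge\varepsilon W$ in Theorem 5. They concern learners that know the growth constants but not the form of $f$, as in [1].

Saturating the inputs in advance would also make $B_c$ polynomial. It would still be of order at least $T^6$, so (4) would need $n=\Omega(T^4)$.

## VI. Conclusion and Future Work

We replaced the worst-case second moment in the certificate of [1] by the actual variance and an exposure term, and we showed that the exposure term is necessary whenever it dominates. With a guard, the open-loop growth rate governs the dependence on the horizon. Open questions include the sharp numerical constants, the necessity of the KL term at a given plant, and guards that exploit a known stabilizing fallback when $a_1>1$.

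## Appendix A: Proof of Theorem 1

*Step 1: the surrogate dominates the cost.* Fix $\pi$ and $\tau$. The variables $A_t,x_{t-1},u_{t-1}$ are $\mathcal G_{t-1}$-measurable, and $\omega_{t-1}$ is independent of $\mathcal G_{t-1}$. Hence
$$\beta_0=\mathbb E(H_0-\tau)_+,\qquad \beta_t=\mathbb E[(H_t-\tau)_+\mid\mathcal G_{t-1}],\quad 1\le t\le T.\tag{15}$$
In particular, $\nu$ is a stopping time.

Suppose that $\varphi\in\Phi$ is applied at time $t$. By (2), monotonicity of $V_{t+1}$, and (3),
$$\ell(x_t,u_t)+\mathbb E[V_{t+1}(\|x_{t+1}\|)\mid\mathcal G_t]\le V_t(\|x_t\|).$$
By backward induction, applying $\varphi$ from time $t$ on has conditional expected remaining cost at most $V_t(\|x_t\|)$. In a given scenario, $\pi$ and $\pi^\tau$ produce the same states up to time $\nu$. From then on, $\pi^\tau$ applies a member of $\Phi$. Conditioning on the events $\{\nu=t\}$ gives $C(\pi^\tau)\le\mathbb EM_\nu$.

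Since $M_t\le H_t$ for all $t\le T$,
$$M_\nu\le(M_\nu\wedge\tau)+\sum_{t=0}^T\mathbf 1_{\{t\le\nu\}}(H_t-\tau)_+.$$
For $t\ge1$, the event $\{t\le\nu\}$ belongs to $\mathcal G_{t-1}$. Taking expectations and using (15),
$$C(\pi^\tau)\le\beta_0+\mu(\pi),\qquad \mu(\pi):=\mathbb EY.\tag{16}$$

*Step 2: change of measure.* For each $\pi$, the positive variable $\prod_{i}\frac{s-Y_i(\pi)}{s-\mu(\pi)}$ has mean one. Apply Tonelli's theorem, Markov's inequality, and a union bound. With probability at least $1-\delta$, for all $(\tau,\lambda)\in\Lambda$,
$$\int\prod_{i=1}^n\frac{s-Y_i(\pi)}{s-\mu(\pi)}\,\mathcal P_0(d\pi)\le\frac{|\Lambda|}\delta.$$
The Donsker–Varadhan inequality states that $\int\phi\,d\mathcal P\le\mathrm{KL}(\mathcal P\Vert\mathcal P_0)+\ln\int e^\phi d\mathcal P_0$ for bounded measurable $\phi$. Apply it to the logarithm of the product, and then use Jensen's inequality:
$$\widehat{\mathbb E}_{\mathcal P}\ln(s-Y)-\kappa(\mathcal P)\le\int\ln(s-\mu)\,d\mathcal P\le\ln\Big(s-\int\mu\,d\mathcal P\Big).$$
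Together with (16), this is the first inequality in (7).

*Step 3: the variance form.* For $a>-1$,
$$\ln(1+a)\ge a-\frac{a^2}{2\min\{1,1+a\}}.$$
This is standard for $a\ge0$. For $a<0$, it follows from $\sum_{k\ge2}|a|^k/k\le a^2/(2(1-|a|))$.

Let $\bar y=\widehat{\mathbb E}_{\mathcal P}Y$ and $a=(\bar y-Y)/(s-\bar y)$. Then $\min\{1,1+a\}\ge\lambda/(s-\bar y)$, so
$$\widehat{\mathbb E}_{\mathcal P}\ln(s-Y)\ge\ln(s-\bar y)-\frac{\widehat{\operatorname{Var}}_{\mathcal P}Y}{2\lambda(s-\bar y)}.$$
Using $e^{-z}\ge1-z$ and $s-\bar y\le s$ gives the second inequality in (7). ∎

## Appendix B: Proof of Theorem 2

In this appendix, moments of $Y$ and $Z$ include the draw $\pi\sim\mathcal P$. Write $\mathcal E=\mathcal E_\kappa(\mathcal P)$, which we may assume is finite. Since $|\Lambda|\ge4$, we have $\kappa\ge1/n$.

*Step 1: first passage.* Fix $\tau\ge\mathcal E$. Let $\sigma=\min\{t:H_t>\tau\}$, with $\min\emptyset=\infty$, and let $\mathcal B=\{\sigma\le T\}$.

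Suppose that $\mathbb P(\mathcal B)>\kappa$. Keep $\sigma$ with independent probability $\kappa/\mathbb P(\mathcal B)$, and replace it by $\infty$ otherwise. The resulting stopping time is admissible in (8), and its expected payoff exceeds $\kappa\tau\ge\kappa\mathcal E$. This is a contradiction. Hence $\mathbb P(\mathcal B)\le\kappa$, and so $\mathbb E[H_\sigma;\mathcal B]\le\kappa\tau$.

Put $K=\sum_{t=1}^{\sigma\wedge T}\beta_t$. By (15) and $\{t\le\sigma\}\in\mathcal G_{t-1}$,
$$\beta_0+\mathbb EK=\mathbb E\sum_{t=0}^{\sigma\wedge T}(H_t-\tau)_+=\mathbb E[H_\sigma-\tau;\mathcal B].$$
Therefore
$$\beta_0+\mathbb EK+\tau\,\mathbb P(\mathcal B)\le\kappa\tau.\tag{17}$$

*Step 2: moments of the surrogate.* On $\mathcal B^c\cap\{K\le\tau\}$ we have $\nu=T$ and $Y=(Z\wedge\tau)+K$. Consequently,
$$\mathbb P(\nu<T)\le\mathbb P(\mathcal B)+\mathbb EK/\tau\le\kappa,$$
which is the last claim of the theorem.

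Let $\Delta=Y-(Z\wedge\tau)$. We always have $|\Delta|\le2\tau$, and $\Delta=K$ on the event above. It follows that $|\Delta|\le2K+2\tau\mathbf 1_{\mathcal B}$ everywhere. By (17),
$$\beta_0+\mathbb E|\Delta|\le2\kappa\tau,\qquad \mathbb E\Delta^2\le4\kappa\tau^2.$$
Hence
$$\beta_0+\mathbb EY\le\bar C(\mathcal P)+2\kappa\tau,\qquad \operatorname{sd}(Y)\le S:=\operatorname{sd}(Z\wedge\tau)+2\tau\sqrt\kappa.\tag{18}$$
Also $\operatorname{sd}(Z\wedge\tau)\le\min\{\operatorname{sd}(Z),\tau/2\}$, because clipping is 1-Lipschitz and takes values in $[0,\tau]$.

*Step 3: fluctuation of the certificate.* Fix a deterministic $\lambda>0$. Put $\psi(\pi)=\mathbb E[(s-Y)^{-1}\mid\pi]$ and $\bar\psi=\int\psi\,d\mathcal P$. The variable
$$\int\prod_{i=1}^n\big[(s-Y_i(\pi))\psi(\pi)\big]^{-1}\,\mathcal P(d\pi)$$
has mean one, so it is at most $1/\delta$ with probability at least $1-\delta$. On that event, two applications of Jensen's inequality give
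$$\widehat{\mathbb E}_{\mathcal P}\ln(s-Y)\ge-\ln\bar\psi-\frac{\ln(1/\delta)}n\ge-\ln\bar\psi-\kappa.$$

With $\mu=\mathbb EY$, we have the identity
$$\frac1{s-Y}=\frac1{s-\mu}+\frac{Y-\mu}{(s-\mu)^2}+\frac{(Y-\mu)^2}{(s-\mu)^2(s-Y)}.$$
Since $s-Y\ge\lambda$, it implies
$$\bar\psi\le\frac1{s-\mu}\Big(1+\frac{S^2}{\lambda(s-\mu)}\Big),\qquad\text{and hence}\qquad s-\mu-\frac{S^2}\lambda\le\frac1{\bar\psi}\le s.$$
Using $e^{-2\kappa}\ge1-2\kappa$ and (18),
$$U_{\tau,\lambda}(\mathcal P)\le\beta_0+s-\frac{e^{-2\kappa}}{\bar\psi}\le\bar C(\mathcal P)+6\kappa\tau+\frac{S^2}\lambda+2\kappa\lambda.\tag{19}$$

*Step 4: choice of the grid point.* Suppose first that $\mathcal E\le2^Jv$. Since $\mathcal E\ge v$, the grid contains a level $\tau\in[\mathcal E,2\mathcal E]$. The number $\lambda_*=S/\sqrt{2\kappa}$ satisfies
$$\tau\le\lambda_*\le\tau\big(\sqrt{n/8}+\sqrt2\big)\le2^J\tau.$$
The grid therefore contains a pair $(\tau,\lambda)$ with $\lambda/\lambda_*\in[2^{-1/2},2^{1/2}]$. This pair does not depend on the data, and it satisfies
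$$\frac{S^2}\lambda+2\kappa\lambda\le3S\sqrt\kappa\le3\sqrt{\kappa\operatorname{Var}_{\mathcal P}Z}+6\kappa\tau.$$
Substituting into (19) and using $12\tau\le24\mathcal E$ proves (10).

If instead $\mathcal E>2^Jv\ge2nv$, then $\kappa\mathcal E>2v$. The grid point $(v,v)$ gives $U_{v,v}(\mathcal P)\le\beta_0+3v\le4v$, so (10) holds again. ∎

## Appendix C: Proof of Theorem 3

*Step 1: worst-case states.* Fix $\epsilon>0$, and let $\mathbf e$ be a unit top eigenvector of $Q$. Put $x_T^*(r)=r\mathbf e$. For $t<T$, we construct a measurable map $r\mapsto x_t^*(r)$ with $\|x_t^*(r)\|\le r$ such that
$$\ell(x_t^*(r),u)+\mathbb EV_{t+1}\big(g(x_t^*(r),u)+\omega\big)\ge V_t(r)-2\epsilon\tag{20}$$
for every input $u$ that $\pi$ can apply at that state and time.

In the active mode, take $x_t^*(r)=r\mathbf e$. This point attains the supremum in (3), and a nonzero input cannot decrease $\ell$ or $g$.

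In the passive mode, partition $[0,\infty)$ into the intervals $I_j=\{r:j\epsilon\le V_t(r)<(j+1)\epsilon\}$. Enumerate the rational points of $I_j$, together with its minimum if it has one. For each listed point $r'$, fix an $\epsilon$-maximizer in (3). For $r\in I_j$, use the maximizer of the first listed point $r'\le r$. This defines a measurable map satisfying (20).

*Step 2: the modified plant.* Let $\sigma$ be admissible in (8), and let $\mathcal B=\{\sigma\le T\}$. Include the randomization of $\sigma$ in $\zeta$. Then $\sigma$ is a function of the scenario, which we keep fixed whatever inputs are applied.

Define a new plant that follows the original rule for $t<\sigma$ and sets $x_t=x_t^*(\rho_t)$ for $t\ge\sigma$. Here $\rho_t$ is computed along the new trajectory. Since $\{\sigma\le t\}\in\mathcal G_t$, this is a causal plant.

Under $\pi$, the two plants have the same $A_\sigma$ and $\rho_\sigma$. Iterating (20), the cost $C'(\pi)$ on the new plant satisfies
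$$C'(\pi)\ge\mathbb E[Z;\mathcal B^c]+\mathbb E[H_\sigma;\mathcal B]-2T\epsilon.$$
The Cauchy–Schwarz inequality gives $\mathbb E[Z;\mathcal B]\le\kappa C(\pi)+\sqrt{\kappa\operatorname{Var}Z}$. Hence
$$C'(\pi)\ge(1-\kappa)C(\pi)+\mathbb E[H_\sigma;\mathcal B]-\sqrt{\kappa\operatorname{Var}Z}-2T\epsilon.$$

*Step 3: coupling.* Run the learner on both plants with the same scenarios and the same internal randomness. With probability at least $(1-\kappa)^n$, no scenario lies in $\mathcal B$. On this event the plants respond identically to all inputs, so the outputs agree. Validity on the new plant then gives, on the original plant,
$$\mathbb P\big(U\ge C'(\pi)\big)\ge(1-\kappa)^n-\delta.$$
Let $\epsilon\to0$ and let $\sigma$ approach the supremum in (8). Continuity of probability along decreasing events gives (11). ∎

## Appendix D: Proofs of Theorems 4 and 5

### A. Proof of Theorem 4

Below, $c$ denotes constants independent of $T$ and $\kappa$. Let $y_0=r$ and $y_{k+1}=a'+\alpha y_k+\omega_k$. Here $a'=a_0$ in the active mode and $a'=a_0+a_2a_4$ in the passive mode. Backward induction in (3) gives $V_t(r)\le c\sum_{k=0}^{T-t}(1+\mathbb Ey_k^2)$. By Minkowski's inequality,
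$$\|y_k\|_{L^2}\le\alpha^kr+\big(a'+\|\omega\|_{L^2}\big)\sum_{j<k}\alpha^j.$$
We have $T\le N_T(\alpha)$ and $\sum_{k\le T}\alpha^{2k}\le c(T+\alpha^{2T})$. With $\rho_*=\max_t\rho_t$, it follows that
$$\max_tH_t\le Z+cN_T(\alpha)+c(T+\alpha^{2T})\rho_*^2.$$

Put $q=\ln(3T/\kappa)\ge1$. If $\mathbb P(\mathcal B)\le\kappa$ and $X\ge0$, Hölder's inequality gives
$$\kappa^{-1}\mathbb E[X;\mathcal B]\le\kappa^{-1/q}\|X\|_{L^q}\le e\|X\|_{L^q}.$$
Regularity and Minkowski's inequality give
$$\|Z\|_{L^q}\le cTq^{2\eta},\qquad \|\rho_*^2\|_{L^q}\le(T+1)^{1/q}\max_t\|\rho_t\|_{L^{2q}}^2\le cq^{\eta'}.$$
Thus $\mathcal E_\kappa(\mathcal P)\le c\,[N_T(\alpha)+(T+\alpha^{2T})q^{\eta'}]$, which proves (12). The same estimate of $\|Z\|_{L^q}$ with $q=2$ gives the variance bound. ∎

### B. Proof of Theorem 5

Adjoin a parameter value $\theta^*$ with
$$f(x,u,w;\theta^*)=\big(g(x,u)+a_3\|w\|^{p_w}\big)\mathbf e.$$
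Form a new system by replacing $\theta$ with $\theta^*$, independently and with probability $\varepsilon$. It has the form (1), with the same growth constants and the same laws of $x_0$ and $w_t$.

Suppose every permitted controller has expected cost at least $W$ under $\theta^*$. Then the new Gibbs cost is at least $(1-\varepsilon)\bar C+\varepsilon W$. With probability $(1-\varepsilon)^n=\sqrt\delta$, no scenario is replaced. Conditionally on this event, the data have their original law. Validity on the new system therefore implies
$$\sqrt\delta\;\mathbb P\Big(U<(1-\varepsilon)\bar C(\widehat{\mathcal P})+\varepsilon W\Big)\le\delta,$$
where the probability refers to the original system.

It remains to verify the three values of $W$. Under $\theta^*$, for $t\ge1$, the state $x_t$ is a nonnegative multiple of $\mathbf e$. Hence $Z\ge\|Q\|\sum_{t=1}^T\|x_t\|^2$.

In parts 1 and 2, put $\alpha=a_1$ and $\alpha=a_1+a_2k$, respectively. Then $\mathbb E\|x_1\|\ge m$, and $\mathbb E\|x_{t+1}\|\ge m+\alpha\mathbb E\|x_t\|$ for $t\ge1$. Jensen's inequality gives $\mathbb EZ\ge\|Q\|m^2N_T(\alpha)$.

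In part 3, put $y_t=k^{1/(p-1)}\|x_t\|$. Then $y_{t+1}\ge y_t^p$ for $t\ge1$. The event $\{k^{1/(p-1)}a_3\|w_0\|^{p_w}\ge2\}$ has positive probability, independent of $T$ and of the controller. On this event $y_1\ge2$, and so $y_T^2\ge4^{p^{T-1}}$. ∎

## Appendix E: Proof of Proposition 1

Put $r_0=(M_0-1)^{1/h}$, where $M_0$ is the moment bound of Section III-A, so that $\mathbb E\|x_0\|^h\le r_0^h$. Take $\xi=r_0\chi$ and $\omega=a_3\tilde\omega^{p_w}$, where, for $z>0$,
$$\mathbb P(\chi>z)=1\wedge z^{-h},\qquad \mathbb P(\tilde\omega>z)=1\wedge2n_we^{-z^2/(2n_w\sigma_w^2)}.$$
Markov's inequality and a coordinatewise Chernoff bound verify Assumption 2.

The constant of [1] is defined by $\sqrt{B_c}=\|Q\|\sum_{t\le T}r_t^2+\|R\|\sum_{t<T}\gamma(r_t)^2$, where
$$r_{t+1}=a_0+a_1r_t^{p_x}+2^{(p_u-1)_+}a_2\big(a_4^{p_u}+a_5^{p_u}r_t^{p_up_\pi}\big)+m_t.$$
Let $q_t=4bd^{T-t}$. The noise term $m_t$ is obtained in [1, Appendix A] by integrating the tail bound $2n_we^{-z^2/(2n_w\sigma_w^2)}$, so $m_t\ge\|\omega\|_{L^{q_{t+1}}}$. The same appendix proves $\mathbb EZ^2\le B_c$ for each controller, which gives the variance bound.

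Define the comparison process and its cost by
$$y_0=r,\qquad y_{t+1}=a_0+a_1y_t^{p_x}+a_2\gamma(y_t)^{p_u}+\omega_t,$$
$$G(r)=\|Q\|\sum_{t\le T}y_t^2+\|R\|\sum_{t<T}\gamma(y_t)^2.$$
For $r=r_0$, the inequalities of Minkowski and Lyapunov give $\|y_t\|_{L^{q_t}}\le r_t$ by induction, since $q_t=dq_{t+1}$. As $q_t\ge4b$, it follows that $\mathbb EG(r_0)^2\le B_c$.

Multiplying $y_0$ by $z\ge1$ multiplies $y_t$ by at most $z^{d^t}$, again by induction. Hence $G(\xi)\le\chi^{h/2}G(r_0)$. Since $\chi$ is independent of the $\omega_t$,
$$\mathbb P(G(\xi)>z)\le B_c/z^2.$$

Every feedback in $\Phi$ is bounded by $\gamma$. Backward induction therefore bounds $V_t(r)$ by the expected remaining cost of the comparison process started from $r$ at time $t$. This is finite, because $\omega$ has moments of all orders.

For $y_0=\xi$, forward induction gives $\rho_t\le y_t$. Consequently $H_t\le\mathbb E[G(\xi)\mid\mathcal G_t]$. For every $\sigma$ admissible in (8),
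$$\mathbb E[H_\sigma;\sigma\le T]\le\mathbb E[G(\xi);\sigma\le T]\le\int_0^\infty\Big(\kappa\wedge\frac{B_c}{z^2}\Big)dz=2\sqrt{\kappa B_c}.$$
Taking $\kappa=1$ and $\sigma=0$ also gives $v\le2\sqrt{B_c}$, which verifies Assumption 3. ∎
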